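# The cost of an unknown covariance structure in the prediction of Gaussian non-stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of a Gaussian time series whose trend and covariance matrix lie in arbitrary known linear spaces and must be learned from the trajectory being predicted. The eigenvalues of the covariance matrix lie between known positive bounds. For an explicit predictor we prove a non-asymptotic formula for the excess mean squared error, with remainder terms governed by a single leverage parameter. Under a somewhat stronger leverage condition, a matching lower bound gives the local minimax risk, including its constant. For banded models the number of covariance parameters may be of any order $o(n)$. In particular, prediction at the optimal rate remains possible in models where the covariance matrix has no consistent estimator in the operator norm.

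## 1 Introduction

A forecaster usually has one trajectory, which serves two purposes. It is used to learn the trend and the dependence structure, and it is then inserted into the fitted prediction rule. The question is how much this costs, and how complicated the structure may be before prediction breaks down.

For a stationary autoregression of order $l$ with innovation variance $\sigma^2$, the classical answer is $\sigma^2l/n$ [Akaike (1970)]. Ing and Wei (2003, 2005) justified this formula for prediction from the same realization, for orders below the square root of the sample size. In mixed models and kriging the corresponding quantity is the correction term of Kackar and Harville (1984). Its theory was developed for a fixed number of covariance parameters [see Prasad and Rao (1990), Harville and Jeske (1992) and Das et al. (2004)]. Non-asymptotic upper bounds for plug-in kriging of stationary isotropic fields are given by Siviero et al. (2022).

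Non-stationary series need many more parameters. Giraud et al. (2015), Roueff and Sánchez-Pérez (2018) and Ding and Zhou (2023) fit time-varying autoregressions. Dette and Wu (2020), whose work is our starting point, remove a smooth trend, estimate the whole $n\times n$ covariance matrix from one trajectory, and solve the estimated prediction equations. This extends the banded methods of Wu and Pourahmadi (2009) and McMurry and Politis (2015). Their argument passes through consistency in the operator norm. It gives rates in probability for the coefficients and, for locally stationary AR($p$) errors, the limit law of the prediction error. It gives neither the mean squared error nor a lower bound.

In this paper we determine the cost of covariance-based prediction in the model

$$
X=(X_1,\ldots,X_n)^\top=\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Sigma),\qquad \mu\in U,\quad \Sigma\in V. \tag{1.1}
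$$

Here $U$ and $V$ are arbitrary linear spaces, subject to identifiability, and the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. We assume no stationarity, smoothness or decay of correlations. The results are expressed through two leverage parameters $\lambda\le\Lambda$. In regular banded models both are of order $\dim V/n$.

* **Risk.** We apply a finite number of gradient steps to an unbiased, possibly indefinite, estimate of $\Sigma$. As $\lambda\to0$, the excess risk of the resulting predictor equals a Kackar–Harville term times $1+o(1)$, up to a remainder that is exponentially small in $\lambda^{-1/2}$ (Theorem 4.1). The constants do not depend on $n$, $\dim U$ or $\dim V$.
* **Optimality.** If $\Lambda\log n\to0$, no predictor improves on the efficient Kackar–Harville term, even on shrinking neighbourhoods (Theorem 4.2). Our predictor attains this term up to a constant factor on the whole model. It attains the exact constant when its working covariance matrix is close to the truth.
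* **Prediction without covariance consistency.** For stationary errors with $l$ unknown autocovariances, one predictor satisfies Akaike's formula whenever $l\to\infty$ and $l=o(n)$. Consistent prediction is impossible when $l$ is proportional to $n$, whereas operator norm consistency already fails when $l\log l\gg n$ (Corollary 5.2).

The main tool is a dimension-free moment inequality for products of covariance estimation errors that are evaluated on the data which produced them. It takes the place of both operator norm consistency and sample splitting. Our proofs use normality, which Dette and Wu (2020) do not assume.

Section 2 describes the model, Section 3 contains the moment inequality, and Section 4 the results on prediction. Section 5 treats recurring covariance patterns, stationary errors and locally stationary errors. The proofs are in Section 6.

## 2 Non-stationary processes with linear structure

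We observe $X_i$ for $i$ in a set $\mathcal O\subset\{1,\ldots,n-1\}$ and predict $X_n$. The choice of $\mathcal O$ allows for missing values and for prediction several steps ahead. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm and $\rho(\cdot)$ for the operator norm. Fix $\kappa>1$, and let $\mathcal P_\kappa$ be the set of symmetric matrices with eigenvalues in $[\kappa^{-1},\kappa]$. Our assumptions are as follows.

**(T)** $\mu$ belongs to a known subspace $U\subset\mathbb R^n$.

**(C)** $\Sigma$ belongs to a known space $V$ of symmetric matrices, of dimension $d\geq 1$.

**(E)** $\Sigma\in\mathcal P_\kappa$.

Condition (C) is the linear covariance model of Anderson (1973). Both (T) and (C) are relaxed in Theorem 4.3. Define

$$
\mathcal C=\{x:\operatorname{supp}x\subset\mathcal O,\ x\perp U\},\qquad
\mathcal W=\{w: w_n=1,\ \operatorname{supp}w\subset\mathcal O\cup\{n\},\ w\perp U\}.
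$$

Let $P$ be the coordinate projection onto $\mathcal O$, and let $Q$ be the orthogonal projection onto $\mathcal C$. Then $Y=QX$ is the vector of least squares residuals, and $P-Q$ is the hat matrix of the trend. The variables $w^\top X$, $w\in\mathcal W$, are the errors of the linear unbiased predictors. Throughout we assume identifiability:

**(I)** $\mathcal W\neq\emptyset$, and $QHQ\ne0$ for every non-zero $H\in V$.

For $\Sigma\in\mathcal P_\kappa$ let $R_\Sigma$ be the Moore–Penrose inverse of $Q\Sigma Q$, and put

$$
w(\Sigma)=\mathop{\rm argmin}_{w\in\mathcal W}w^\top\Sigma w,\qquad v(\Sigma)=w(\Sigma)^\top\Sigma\, w(\Sigma).
$$

Thus $v(\Sigma)$ is the risk of the best linear unbiased predictor when $\Sigma$ is known. Since $\mathcal W$ is a translate of $\mathcal C$, the normal equations give

$$
Q\Sigma w(\Sigma)=0,\qquad w(\Sigma')-w(\Sigma)=-R_{\Sigma'}(\Sigma'-\Sigma)w(\Sigma). \tag{2.1}
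$$

By the first equation, $w(\Sigma)^\top\epsilon$ is independent of $Y$. A predictor $\hat X$ is any measurable function of the observations, and its excess risk is

$$
\mathcal E(\hat X;\mu,\Sigma)=\mathbb E(\hat X-X_n)^2-v(\Sigma).
$$

In Sections 3 and 4, the letters $c$ and $C$ denote positive constants that depend only on $\kappa$.

## 3 Covariance matrix estimation

For $W\in\mathcal P_\kappa$ define the inner product

$$
\langle H,H'\rangle_W=\operatorname{tr}(R_WHR_WH')
$$

on $V$, with norm $|\cdot|_W$ and an orthonormal basis $B_1^W,\ldots,B_d^W$. Write $B_a=B_a^I$. The Fisher information of $Y$ at $\Sigma$ is $\frac12\langle\cdot,\cdot\rangle_\Sigma$. We use the quadratic estimator of Rao (1971) with deterministic working matrix $W$,

$$
\hat\Sigma_W=\sum_{a=1}^d\big(Y^\top R_WB^W_aR_WY\big)B^W_a. \tag{3.1}
$$

The default choice is $W=I$. Under (T), the estimator has expectation

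$$
\Sigma^*=\sum_a\operatorname{tr}(R_WB_a^WR_W\Sigma)B_a^W,
$$

and $\Sigma^*=\Sigma$ under (C). For banded Toeplitz matrices, $W=I$ and $U=\{0\}$, it is the usual banded matrix of unbiased sample autocovariances.

The *leverages* of the model are

$$
\lambda=\rho\Big(\sum_a(QB_aQ)^2\Big),\qquad \Lambda=\rho\Big(\sum_aB_a^2\Big). \tag{3.2}
$$

They are known numbers that do not depend on the basis, and $d/\dim\mathcal C\le\lambda\le\Lambda$. Their role resembles that of the largest hat value in regression [Huber (1973)]. We also need the seminorm $\psi(x)=(\sum_a|QB_ax|^2)^{1/2}$, which satisfies

$$
\psi(x)\le\sqrt\Lambda\,|x|\quad(x\in\mathbb R^n),\qquad \psi(x)\le\sqrt\lambda\,|x|\quad(x\in\mathcal C). \tag{3.3}
$$

Small leverage does not make $\rho(\hat\Sigma_W-\Sigma)$ small. Nevertheless, in the products that matter for prediction, each additional estimation error contributes a factor $\sqrt\lambda$.

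**Theorem 3.1.** *Assume (T), (E) and $\lambda\le1$. Let $W\in\mathcal P_\kappa$ and $\Delta=\hat\Sigma_W-\Sigma^*$. For all $j\ge0$, all $x\in\mathbb R^n$ and all deterministic matrices $A_0,\ldots,A_j$ with $\rho(A_i)\le1$,*

$$
\big\|Y^\top A_0(Q\Delta Q)A_1\cdots(Q\Delta Q)A_j\,Q\Delta x\big\|_4\le C_1^{j+1}\,j!\,\lambda^{j/2}\,\psi(x),\qquad C_1=60\kappa^6 .
$$

The vector $Y$ in this inequality is the one from which $\Delta$ is computed. Its length is of order $(\dim\mathcal C)^{1/2}$, so the Cauchy–Schwarz inequality would lose this factor.

## 4 Prediction

The matrix $\hat\Sigma_W$ may be indefinite. Instead of correcting and inverting it, we run the iteration of Landweber (1951) and stop early:

$$
\hat w_0=w(I),\qquad \hat w_{i+1}=\hat w_i-\kappa^{-1}Q\hat\Sigma_W\hat w_i,\qquad k=\Big\lfloor\frac1{2\kappa^2C_1\sqrt\lambda}\Big\rfloor. \tag{4.1}
$$

The starting value corresponds to least squares extrapolation of the trend, and all iterates lie in $\mathcal W$. The predictor is

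$$
\hat X_W=-\sum_{i\in\mathcal O}(\hat w_k)_iX_i. \tag{4.2}
$$

With $w=w(\Sigma)$, define

$$
K(\Sigma)=2\sum_a\big|R_\Sigma^{1/2}B_a^\Sigma w\big|^2,\qquad
K_W(\Sigma)=\mathbb E\big|R_\Sigma^{1/2}(\hat\Sigma_W-\Sigma^*)w\big|^2, \tag{4.3}
$$

where the expectation is taken with $\mu\in U$. By (2.1), $K_W(\Sigma)$ is the linearized excess risk of a rule fitted on an independent copy of the data. The quantity $K(\Sigma)=K_\Sigma(\Sigma)$ is the Kackar–Harville term evaluated at the inverse Fisher information. We show in Section 6.1 that

$$
(\alpha/\beta)^2K(\Sigma)\le K_W(\Sigma)\le(\beta/\alpha)^2K(\Sigma)\qquad\text{if }\ \alpha W\le\Sigma\le\beta W,\quad \alpha>0. \tag{4.4}
$$

**Theorem 4.1.** *If (T), (C) and (E) hold and $W\in\mathcal P_\kappa$, then*

$$
\Big|\sqrt{\mathcal E(\hat X_W;\mu,\Sigma)}-\sqrt{K_W(\Sigma)}\Big|\le C\sqrt{\lambda K(\Sigma)}+C\sqrt{v(\Sigma)}\,e^{-c/\sqrt\lambda}. \tag{4.5}
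$$

*Moreover, $\mathcal E(\hat X_W;\mu,\Sigma)\le C\Lambda\, v(\Sigma)$.*

The next result shows that the term $K(\Sigma)$ cannot be avoided.

**Theorem 4.2.** *Let $\Sigma_0\in V\cap\mathcal P_\kappa$, and assume that $\delta=(\Lambda\log 2n)^{1/4}\le1/(2\kappa)$. Then every predictor $\hat X$ satisfies*

$$
\sup_{\mu\in U}\ \sup_{\Sigma\in V,\ \rho(\Sigma-\Sigma_0)\le\delta}\Big\{\mathcal E(\hat X;\mu,\Sigma)-(1-C\delta)K(\Sigma)\Big\}\ge0 .
$$

Combining this with (4.4) and Theorem 4.1, applied with $W=\Sigma_0$ and with $2\kappa$ in place of $\kappa$, gives the exact local minimax risk.

**Corollary 4.1.** *Consider a sequence of models with fixed $\kappa$, centres $\Sigma_0\in V\cap\mathcal P_\kappa$, and radii satisfying $(\Lambda\log2n)^{1/4}\le r\to0$. Let $\Theta=\{\Sigma\in V:\rho(\Sigma-\Sigma_0)\le r\}$, and suppose that $K(\Sigma)\ge\lambda^Av(\Sigma)$ on $\Theta$ for some fixed $A>0$. Then*

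$$
\inf_{\hat X}\ \sup_{\mu\in U,\ \Sigma\in\Theta}\ \frac{\mathcal E(\hat X;\mu,\Sigma)}{K(\Sigma)}\longrightarrow1 .
$$

**Remark 4.1.**

(a) The lower bound on $K$ in Corollary 4.1 serves only to absorb the exponential term in (4.5).

(b) The predictor attaining the constant $1$ depends on the centre $\Sigma_0$. By (4.4), the leading term for the single predictor $\hat X_I$ is at most $\kappa^4K(\Sigma)$ on all of $V\cap\mathcal P_\kappa$. In Section 5.2 it is asymptotically equal to $K(\Sigma)$. We do not claim that one predictor is exactly efficient on the whole parameter set for every $V$.

(c) The constant in the stopping rule has not been optimized.

In nonparametric problems, $U$ and $V$ only approximate the truth. The following result covers this case.

**Theorem 4.3.** *Let $X\sim\mathcal N(\mu,\Sigma)$, without assuming (T) or (C). Suppose that $\lambda\le1$, $|Q\mu|\le1$ and $\Sigma,\Sigma^*,W\in\mathcal P_\kappa$. Then, with $w=w(\Sigma)$,*

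$$
\mathcal E(\hat X_W;\mu,\Sigma)\le C\Big(K(\Sigma)+|Q(\Sigma^*-\Sigma)w|^2+(w^\top\mu)^2+v(\Sigma)e^{-c/\sqrt\lambda}\Big).
$$

## 5 Implementation and examples

Computing (4.2) requires a least squares fit of the trend, a second one for (3.1), the number $\lambda$, and $k$ gradient steps. In this section $W=I$, and $\bar h$ denotes the largest diagonal entry of $P-Q$.

### 5.1 Recurring covariance patterns

Partition the band $\{(i,j):|i-j|\le l\}$ into symmetric classes, with a constant lag $|i-j|$ within each class. Let $V$ consist of the matrices that are constant on each class and vanish outside the band. This includes piecewise stationary errors, periodic errors, and covariances driven by a known sequence of regimes.

**Corollary 5.1.** *Suppose that $\mathcal W\ne\emptyset$, that every class contains at least $N\geq 1$ pairs from $\mathcal O\times\mathcal O$, and that $(2l+1)\bar h\le1/16$. Then (I) holds and $\Lambda\le8(2l+1)/N$. Under (T), (C) and (E),*

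$$
\mathbb E(\hat X_I-X_n)^2\le v(\Sigma)\big(1+C(l+1)/N\big).
$$

It therefore suffices that each covariance is repeated much more than $l$ times. The positions of the repetitions and the number of classes play no role.

### 5.2 Stationary errors

Let $\mathcal O=\{1,\ldots,n-1\}$, and let $U$ consist of the polynomials up to a fixed degree. Write $T(h)$ for the $n\times n$ Toeplitz matrix with symbol $h(\omega)=\sum_s\theta_{|s|}e^{\mathrm is\omega}$. Let $V$ consist of those $T(h)$ with $\theta_s=0$ for $s>l$.

**Corollary 5.2.** *Let $l\to\infty$ and $l\le c_0n$, where $c_0>0$ is a small constant depending on the degree of the trend.*

*(a) Let $l=o(n)$ and $\Sigma=T(f_n)\in V$, where $\kappa^{-1}\le f_n\le\kappa$ and $f_n\to f$ uniformly. Put $\sigma^2=\exp\big(\frac1{2\pi}\int_{-\pi}^\pi\log f\big)$. Then, for $\mu\in U$,*

$$
\mathcal E(\hat X_I;\mu,\Sigma)=(1+o(1))\,K(\Sigma)=(1+o(1))\,\sigma^2l/n .
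$$

*(b) The minimax excess risk over $\mu\in U$ and $\Sigma\in V\cap\mathcal P_\kappa$ is of exact order $l/n$, and $\hat X_I$ attains this order.*

*(c) If $n=o(l\log l)$, no estimator of $\Sigma$ is uniformly consistent in the operator norm on $V\cap\mathcal P_\kappa$.*

By Theorem 4.2, the constant in (a) is locally optimal when $l\log n=o(n)$. Part (b) shows that leverage which is merely small, without tending to zero, does not allow consistent prediction in general. The logarithm in (c) is familiar from Cai et al. (2013), and we include this part for comparison.

### 5.3 Locally stationary errors

Consider the model $X_{i,n}=\mu(i/n)+G(i/n,\mathcal F_i)$ of Dette and Wu (2020). Here $\mathcal F_i=(\ldots,\varepsilon_{i-1},\varepsilon_i)$ for i.i.d. variables $\varepsilon_i$, and $G(t,\mathcal F_0)$ is centered. We assume that the observations are jointly Gaussian, together with the following form of their conditions.

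* The function $\mu''$ is Lipschitz continuous.
* The map $t\mapsto G(t,\mathcal F_0)$ is differentiable in $L^2$, with Lipschitz derivative.
* For some $\chi\in(0,1)$, replacing $\varepsilon_0$ by an independent copy changes $G(t,\mathcal F_i)$ by $O(\chi^i)$ in $L^2$, uniformly in $t$.
* The eigenvalues of the covariance matrix lie in $[2/\kappa,\kappa/2]$.

Let $m<n$, with $m/n$ bounded away from zero. Let $X^{\rm Pred}_{m+1,n}$ be the best predictor of $X_{m+1,n}$ from the entire past when trend and covariances are known. Put

$$
N=\lceil n^{4/5}(\log n)^{1/5}\rceil,\qquad l=\lceil\log n/|\log\chi|\rceil .
$$

We apply (4.2) to the window of $N$ indices ending at $m+1$. Take for $U$ the quadratic polynomials, and for $V$ the $l$-banded symmetric matrices whose entries at each lag are affine in $i+j$.

**Corollary 5.3.** *Under these assumptions,*

$$
\mathbb E\big(\hat X_I-X^{\rm Pred}_{m+1,n}\big)^2=O\big((\log n/n)^{4/5}\big).
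$$

This bound concerns the mean squared error on the same realization, and it requires no autoregressive structure.

## 6 Appendix: Proofs

For a random vector we write $\|f\|_2=(\mathbb E|f|^2)^{1/2}$. In Section 6.5, constants may also depend on the fixed parameters of the example.

### 6.1 Some auxiliary results

Let $L$ be a linear map from $V$ to a Euclidean space. The sum $\sum_a|LB'_a|^2$ over an orthonormal basis is its squared Hilbert–Schmidt norm. Hence, for two Euclidean norms $|\cdot|'$ and $|\cdot|''$ on $V$ with orthonormal bases $(B'_a)$ and $(B''_a)$,

$$
|\cdot|'\ge\alpha|\cdot|''\quad\Longrightarrow\quad\sum_a|LB'_a|^2\le\alpha^{-2}\sum_a|LB''_a|^2. \tag{6.1}
$$

Similarly, for a random element $\xi$ of $V$,

$$
\mathbb E\langle A,\xi\rangle_W^2\le\beta^2|A|_W^2\ \text{ for all }A\in V\quad\Longrightarrow\quad\mathbb E|L\xi|^2\le\beta^2\sum_a|LB_a^W|^2, \tag{6.2}
$$

and (6.2) remains true with both inequalities reversed.

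If $\alpha W\le\Sigma\le\beta W$, then $\beta^{-1}|\cdot|_W\le|\cdot|_\Sigma\le\alpha^{-1}|\cdot|_W$. Also,

$$
\operatorname{Var}\langle A,\hat\Sigma_W\rangle_W=2\operatorname{tr}\big((\Sigma R_WAR_W)^2\big)
$$

lies between $2\alpha^2|A|_W^2$ and $2\beta^2|A|_W^2$. Together with (6.1) and (6.2), this proves (4.4). From (6.1) and $w(I)\perp\mathcal C$ we also obtain, for $\Sigma\in\mathcal P_\kappa$,

$$
c\,\psi(w(\Sigma))^2\le K(\Sigma)\le C\psi(w(\Sigma))^2,\qquad |w(\Sigma)-w(I)|^2\le|w(\Sigma)|^2\le\kappa v(\Sigma). \tag{6.3}
$$

The proof of the next result splits a multiplication operator into creation and annihilation parts. This is a standard device in Gaussian analysis [Janson (1997)], and its use with matrix coefficients is modelled on the free Khintchine inequality of Haagerup and Pisier (1993). Step 2 deals with the reuse of the data.

**Proposition 6.1.** *Let $Z\sim\mathcal N(0,I_p)$, and let $C_1,\ldots,C_d$ be symmetric $p\times p$ matrices with $\rho(\sum_aC_a^2)\le\lambda$. For vectors $u_a\in\mathbb R^p$ put*

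$$
q_a=Z^\top C_aZ-\operatorname{tr}C_a,\qquad u(Z)=\sum_aq_au_a .
$$

*(a) We have*

$$
\big|\mathbb E(Z^\top u(Z))^2-\mathbb E|u(Z)|^2\big|\le8\lambda\sum_a|u_a|^2 .
$$

*(b) Assume in addition that $\lambda\le1$, $\sum_a|u_a|^2\le1$, and $|\sum_ax_aC_a|_F\le|x|$ for all $x\in\mathbb R^d$. Let $D=\sum_aq_aD_a$, where the $D_a$ are symmetric and $\rho(\sum_aD_a^2)\le\lambda$. Then, for deterministic contractions $A_0,\ldots,A_j$,*

$$
\|Z^\top A_0DA_1\cdots DA_ju(Z)\|_4\le26\cdot60^j\,j!\,\lambda^{j/2}.
$$

*Proof.* Let $\partial_i^*=Z_i-\partial_i$ be the adjoint of $\partial_i$ in Gaussian $L^2$. For vector-valued polynomials $f,f_i$ of degree at most $s$, the Hermite expansion and duality give

$$
\sum_i\|\partial_if\|_2^2\le s\|f\|_2^2,\qquad\Big\|\sum_i\partial_i^*f_i\Big\|_2^2\le(s+1)\sum_i\|f_i\|_2^2. \tag{6.4}
$$

For $f$ with values in $\mathbb R^p$ and coordinates $f_i$,

$$
Z^\top f=\sum_i\partial_i^*f_i+\operatorname{div}f. \tag{6.5}
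$$

The block row $\mathbf C=(C_1,\ldots,C_d)$ has operator norm at most $\sqrt\lambda$.

(a) For $f=u(Z)$, the two terms in (6.5) belong to the third and the first chaos, so they are orthogonal. We have $\operatorname{div}u=2Z^\top\sum_aC_au_a$, whose second moment is at most $4\lambda\sum_a|u_a|^2$. The commutation rule $\partial_i\partial_{i'}^*=\partial_{i'}^*\partial_i+\mathbf 1(i=i')$ shows that the first term has second moment

$$
\mathbb E|u(Z)|^2+4\sum_{a,b}(C_au_b)^\top(C_bu_a).
$$

The last sum is bounded in absolute value by $\sum_{a,b}|C_au_b|^2\le\lambda\sum_b|u_b|^2$. This proves (a).

(b) *Step 1: multiplication by $D$.* As a multiplication operator,

$$
q_a=\sum_{i,i'}(C_a)_{ii'}\big(\partial_i^*\partial_{i'}^*+2\partial_i^*\partial_{i'}+\partial_i\partial_{i'}\big).
$$

Write $D=D^++D^0+D^-$ accordingly, and let $f$ have degree at most $s$. Applying (6.4) twice, and then the Frobenius condition coordinate by coordinate, gives

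$$
\begin{aligned}
\|D^+f\|_2^2&\le(s+2)^2\sum_{i,i'}\Big\|\sum_a(C_a)_{ii'}D_af\Big\|_2^2\\
&\le(s+2)^2\sum_a\|D_af\|_2^2\le(s+2)^2\lambda\|f\|_2^2 .
\end{aligned}
$$

The operator $D^-$ is the adjoint of $D^+$ and lowers the degree by two. Hence $\|D^-f\|_2\le s\sqrt\lambda\|f\|_2$.

The matrix $\sum_aC_a\otimes D_a=\sum_a(C_a\otimes I)(I\otimes D_a)$ is a block row times a block column, so its norm is at most $\lambda$. Thus (6.4) gives $\|D^0f\|_2\le2s\lambda\|f\|_2$. Altogether,

$$
\|Df\|_2\le(4s+2)\sqrt\lambda\,\|f\|_2. \tag{6.6}
$$

The same proof applies to $D\otimes I$, with an identity matrix of any size.

*Step 2: the outer factor $Z$.* Call

$$
f=A_0(D\otimes I)A_1\cdots(D\otimes I)A_j\,u(Z)
$$

a *word of length $j$* if $f$ takes values in $\mathbb R^p$, the $A_i$ are deterministic contractions, and $\sum_a|u_a|^2\le1$. The identity matrices and the vectors $u_a$ may now have any finite dimensions, and the $A_i$ may be rectangular. Let $t_j$ be the supremum of $\|Z^\top f\|_2$ over all words of length $j$.

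Since $\|u(Z)\|_2\le\sqrt2$, inequality (6.6) with $s=2,4,\ldots,2j$ gives

$$
\|f\|_2\le\sqrt2\,10^jj!\,\lambda^{j/2}.
$$

By (6.4), the first term in (6.5) has norm at most $\sqrt{2j+3}\,\|f\|_2$.

Let $j\ge1$. Since $\partial_iq_a=2(C_aZ)_i$, the product rule writes $\operatorname{div}f$ as a sum of $j+1$ terms. We claim that each has the form $2\lambda Z^\top\tilde f$, where $\tilde f$ is a word of length $j-1$.

Suppose first that the derivative falls on a factor $D\otimes I$, and write $f=F(D\otimes I)f'$. The resulting term is

$$
2\sum_aZ^\top C_aF(D_a\otimes I)f'=2Z^\top\mathbf C\,(F\otimes I_d)\,\mathbf Df',
$$

where $\mathbf D$ is the block column of the matrices $D_a\otimes I$. Both $\mathbf C$ and $\mathbf D$ have norm at most $\sqrt\lambda$. After normalization they can be absorbed into the neighbouring contractions, which proves the claim in this case.

Suppose next that the derivative falls on $u(Z)$, and write $f=F(D\otimes I)A_ju(Z)$. Let $\mathbf u$ be the deterministic vector obtained by stacking the $A_ju_a$, so that $|\mathbf u|\le1$. The resulting term is

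$$
2Z^\top\mathbf C\,(F\otimes I_d)\sum_bq_b(D_b\otimes I)\mathbf u .
$$

Since $\sum_b|(D_b\otimes I)\mathbf u|^2\le\lambda$, the final sum is $\sqrt\lambda$ times an admissible last factor. This proves the claim.

Consequently,

$$
t_j\le\sqrt{4j+6}\;10^jj!\,\lambda^{j/2}+2(j+1)\lambda\,t_{j-1}.
$$

Part (a) gives $t_0\le5$, and induction yields $t_j\le5\cdot20^jj!\lambda^{j/2}$.

Finally, a Gaussian polynomial of degree at most $s$ satisfies $\|\cdot\|_4\le3^{s/2}\|\cdot\|_2$ [Janson (1997), Chapter 5]. Taking $s=2j+3$ completes the proof. $\Box$

The lower bounds rest on the integration by parts behind the van Trees inequality [Gill and Levit (1995)]. We apply it in a direction that depends on the data.

**Proposition 6.2.** *Let $\Sigma_0\in\mathcal P_\kappa$, and let $V_0\subset V$ be a subspace equipped with $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_{\Sigma_0}$. Let $K_0$ be $K(\Sigma_0)$ computed with $V_0$ in place of $V$. Let $\pi$ be a Lipschitz probability density on $V_0$, supported in $\{\rho(H)\le r\}$ with $r\le1/(2\kappa)$. Suppose that, for all unit vectors $A\in V_0$,*

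$$
\int\langle A,H\rangle^2\,d\pi\le\tau^2,\qquad\int\langle A,\nabla\log\pi\rangle^2\,d\pi\le\iota^2 .
$$

*Then every predictor satisfies*

$$
\int\sup_{\mu\in U}\mathcal E(\hat X;\mu,\Sigma_0+H)\,d\pi(H)\ge K_0\,\frac{(1-C\tau\sqrt\lambda)_+^2}{\big(1+C(r+\sqrt\lambda+\iota)\big)^2}.
$$

*Proof.* Draw $H$ from $\pi$. Put $\Sigma=\Sigma_0+H$, $w=w(\Sigma)$ and $R=R_\Sigma$, and let $w_0,R_0$ be the corresponding objects at $\Sigma_0$. Then $(1-\kappa r)\Sigma_0\le\Sigma\le(1+\kappa r)\Sigma_0$. By (2.1) and (6.2),

$$
\mathbb E|w-w_0|^2\le C\,\mathbb E|QHw_0|^2\le C\tau^2K_0. \tag{6.7}
$$

*Step 1: removing the trend.* The variable $\zeta=w_0^\top X=w_0^\top\epsilon$ differs from $X_n$ by a known function of the observations, so we may consider prediction of $\zeta$. The observations are equivalent to $(Y,Y')$, where $Y'=P\mu+(P-Q)\epsilon$.

The range of $P-Q$ is $PU$. We can therefore give $\mu$ an independent prior on $U$ under which $P\mu\sim\mathcal N(0,s^2(P-Q))$. As $s\to\infty$, the total variation distance between the laws of $(\zeta,Y,Y')$ and $(\zeta,Y,P\mu)$ tends to zero.

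For a bounded truncation of $\zeta$, the Bayes risk thus converges to the Bayes risk based on $Y$ alone. The square root of a Bayes risk is $1$-Lipschitz in the target with respect to the $L^2$ norm, so the same convergence holds for $\zeta$.

Now $\zeta=w^\top\epsilon+F$ with $F=Y^\top(w_0-w)$. Given $(H,Y)$, the variable $w^\top\epsilon$ is centered with variance $v(\Sigma)$. Hence the integral in the proposition is at least $\mathbb E(\hat F-F)^2$, where $\hat F=\mathbb E(F\mid Y)$.

*Step 2: integration by parts.* Let $(E_a)$ be an orthonormal basis of $V_0$, and let $\partial_a$ denote differentiation in the direction $E_a$. By (2.1), $\partial_aF=Y^\top RE_aw$. The score of $Y$ is

$$
S_a=\tfrac12(Z^\top C_aZ-\operatorname{tr}C_a),\qquad Z=R^{1/2}Y,\quad C_a=R^{1/2}E_aR^{1/2}.
$$

Put $g_a=Y^\top R_0E_aw_0$, which is a function of $Y$ alone. Integration by parts in $H$, for fixed $Y$, gives

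$$
\mathbb E\Big[(\hat F-F)\sum_ag_a(S_a+\partial_a\log\pi)\Big]=\mathbb E\sum_ag_a\,\partial_aF=\mathbb E\sum_aw_0^\top E_aR_0E_aw. \tag{6.8}
$$

If $w$ is replaced by $w_0$, the last sum equals $K_0/2$. Since $w-w_0\in\mathcal C$, the Cauchy–Schwarz inequality, (3.3) and (6.7) show that the right side of (6.8) is at least $\frac12K_0(1-C\tau\sqrt\lambda)$.

Given $H$, we have $\sum_ag_aS_a=\frac12Z^\top u(Z)$ with $u_a=(Q\Sigma Q)^{1/2}R_0E_aw_0$. Moreover,

$$
\sum_a|u_a|^2\le\frac{(1+\kappa r)K_0}2,\qquad\Big|\sum_ax_aC_a\Big|_F\le\frac{|x|}{1-\kappa r},\qquad\rho\Big(\sum_aC_a^2\Big)\le C\lambda .
$$

Proposition 6.1(a) therefore gives

$$
\mathbb E\Big(\sum_ag_aS_a\Big)^2\le\tfrac14K_0(1+Cr+C\lambda).
$$

Conditioning on $H$ and using (6.2), we also obtain

$$
\mathbb E\Big(\sum_ag_a\partial_a\log\pi\Big)^2\le C\,\mathbb E|Q(\nabla\log\pi)w_0|^2\le C\iota^2K_0 .
$$

The assertion follows by applying the Cauchy–Schwarz inequality to (6.8). $\Box$

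### 6.2 Proof of Theorem 3.1

Identify $\mathcal C$ with $\mathbb R^p$, and write $Y=\Sigma_Q^{1/2}Z$ with $\Sigma_Q=Q\Sigma Q$. Then

$$
\Delta=\sum_a(Z^\top\tilde C_aZ-\operatorname{tr}\tilde C_a)B_a^W,\qquad \tilde C_a=\Sigma_Q^{1/2}R_WB_a^WR_W\Sigma_Q^{1/2}.
$$

By (6.1), $\rho(\sum_a(QB_a^WQ)^2)\le\kappa^2\lambda$ and $\sum_a|QB_a^Wx|^2\le\kappa^2\psi(x)^2$. Since $\rho(\Sigma_Q)$ and $\rho(R_W)$ are at most $\kappa$, we also have

$$
\rho\Big(\sum_a\tilde C_a^2\Big)\le\kappa^8\lambda,\qquad\Big|\sum_ay_a\tilde C_a\Big|_F\le\kappa^2|y| .
$$

We may assume $\psi(x)>0$. Apply Proposition 6.1(b) to the matrices $\kappa^{-4}\tilde C_a$ and $\kappa^{-1}QB_a^WQ$, the vectors $QB_a^Wx/(\kappa\psi(x))$, and the compressions of the $A_i$ to $\mathcal C$. Undoing the normalizations costs a factor $\kappa^{5(j+1)}$, and the outer matrix $\Sigma_Q^{1/2}$ costs $\kappa^{1/2}$. This gives the stated bound. $\Box$

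### 6.3 Proof of Theorems 4.1 and 4.3

Assume first that $k\ge1$, $\mu\in U$ and $\Sigma,\Sigma^*\in\mathcal P_\kappa$. In particular, $\lambda\le1$. Put

$$
w^*=w(\Sigma^*),\qquad M=Q-\kappa^{-1}Q\Sigma^*Q,\qquad D=\kappa^{-1}Q\Delta Q,\qquad\eta=1-\kappa^{-2}.
$$

Then $\rho(M)\le\eta$, and (4.1) gives $C_1k\sqrt\lambda\le(1-\eta)/2$, with $C_1=60\kappa^6$. By (2.1), the errors $z_i=\hat w_i-w^*\in\mathcal C$ satisfy $z_{i+1}=(M-D)z_i-\kappa^{-1}Q\Delta w^*$. Therefore

$$
z_k=(M-D)^kz_0-\kappa^{-1}\sum_{i<k}(M-D)^iQ\Delta w^*. \tag{6.9}
$$

Expand the first term. It has $\binom kj$ monomials with $j$ factors $D$. For $j\ge1$ apply Theorem 3.1 with $j-1$ in place of $j$, together with the second inequality in (3.3). The case $j=0$ is immediate. This gives

$$
\|Y^\top(M-D)^kz_0\|_4\le C|z_0|\sum_{j=0}^k\binom kj\eta^{k-j}(C_1k\sqrt\lambda)^j\le C|z_0|\Big(\frac{1+\eta}2\Big)^k .
$$

In the second term of (6.9), each monomial $M^{s_0}D\cdots DM^{s_j}$ occurs at most once, and $\sum_{s\geq 0}\eta^s=\kappa^2$. Since $j!\le k^{j-1}$, the monomials with $1\le j<k$ contribute at most

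$$
\sum_{j=1}^{k-1}(\kappa^2C_1)^{j+1}k^{j-1}\lambda^{j/2}\psi(w^*)\le2\kappa^4C_1^2\sqrt\lambda\,\psi(w^*)
$$

to $\|Y^\top z_k\|_4$.

For the remaining monomials, $\kappa^{-1}\sum_{i<k}M^iQ=(Q-M^k)R_{\Sigma^*}$. By Theorem 3.1, the part containing $M^k$ contributes at most $C\eta^k\psi(w^*)\le C\sqrt\lambda\,\psi(w^*)$. Using $k\ge c/\sqrt\lambda$ and (6.3), we conclude that

$$
\big\|Y^\top z_k+Y^\top R_{\Sigma^*}\Delta w^*\big\|_4\le C\sqrt\lambda\,\psi(w^*)+C|w^*|e^{-c/\sqrt\lambda}. \tag{6.10}
$$

*Proof of Theorem 4.1.* Here $\Sigma^*=\Sigma$ and $w^*=w=w(\Sigma)$. The prediction error is $X_n-\hat X_W=w^\top\epsilon+Y^\top z_k$. Its first summand is centered and independent of $Y$, so

$$
\mathcal E(\hat X_W;\mu,\Sigma)=\|Y^\top z_k\|_2^2 .
$$

We have $Y^\top R_\Sigma\Delta w=Z^\top R_\Sigma^{1/2}\Delta w$. By Proposition 6.1(a), its second moment differs from $K_W(\Sigma)$ by at most $C\lambda K(\Sigma)$. Now (4.5) follows from (6.10) and (6.3). The last assertion follows because $K(\Sigma)\le C\Lambda v(\Sigma)$ and $e^{-2c/\sqrt\lambda}\le C\lambda$.

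If $k=0$, then $\lambda\ge c$ and $\mathcal E\le\kappa|z_0|^2\le\kappa^2v(\Sigma)$. Both assertions then follow from (4.4) after enlarging $C$. $\Box$

*Proof of Theorem 4.3.* Put $J(Y)=Y^\top(\hat w_k-w)$. The same independence gives $\mathcal E=\mathbb E(w^\top\mu+J(Y))^2$.

The likelihood ratio of $\mathcal N(Q\mu,\Sigma_Q)$ with respect to $\mathcal N(0,\Sigma_Q)$ has second moment $\exp(\mu^\top R_\Sigma\mu)\le e^\kappa$. By the Cauchy–Schwarz inequality, it suffices to bound $\|J\|_4$ when $\mu=0$.

In that case, for $k\ge1$, (6.10) and Theorem 3.1 give

$$
\|J\|_4\le C\big(\psi(w^*)+|w^*-w|+|w^*|e^{-c/\sqrt\lambda}\big).
$$

By (2.1), $|w^*-w|\le\kappa|Q(\Sigma^*-\Sigma)w|$. By (3.3), $\psi(w^*)\le\psi(w)+|w^*-w|$. The assertion now follows from (6.3). For $k=0$, the bound $\|J\|_4\le C\sqrt{v(\Sigma)}$ is absorbed by the exponential term. $\Box$

### 6.4 Proof of Theorem 4.2

Equip $V$ with $\langle\cdot,\cdot\rangle_{\Sigma_0}$, and let $\xi$ be a standard Gaussian element of $V$. By (6.1), $\rho(\sum_a(B_a^{\Sigma_0})^2)\le\kappa^2\Lambda$. In particular, $\rho(A)\le\kappa\sqrt\Lambda\,|A|_{\Sigma_0}$ for $A\in V$.

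A Gaussian series with symmetric $n\times n$ coefficients $A_a$ has expected operator norm at most $(2\rho(\sum_aA_a^2)\log2n)^{1/2}$ [Tropp (2015), Theorem 4.1.1]. Thus $\mathbb E\rho(\xi)\le\sqrt2\kappa\delta^2$. For $s=1/(8\kappa\delta)$, Markov's inequality gives $\mathbb P(\rho(s\xi)\le\delta/2)\ge1/2$.

Let $\phi$ equal $1$ on $[0,1/2]$, vanish on $[1,\infty)$, and be linear in between. Let $\pi$ be proportional to the density of $s\xi$ multiplied by $\phi(\rho(H)/\delta)^2$. The normalizing constant is at least $1/2$. Proposition 6.2 therefore applies with $V_0=V$, $r=\delta$ and

$$
\tau^2=2s^2,\qquad\iota^2=4\big(s^{-2}+16\kappa^2\Lambda\delta^{-2}\big)\le C\delta^2 .
$$

Since $\sqrt\lambda\le\delta^2$, it yields

$$
\int\sup_{\mu\in U}\mathcal E(\hat X;\mu,\Sigma_0+H)\,d\pi\ge(1-C\delta)_+K(\Sigma_0).
$$

On the support of $\pi$, (6.1) and (3.3) give

$$
\sqrt{K(\Sigma)}\le(1+C\delta)\sqrt{K(\Sigma_0)}+C\sqrt\lambda\,|w(\Sigma)-w(\Sigma_0)| .
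$$

Hence $\int K(\Sigma_0+H)\,d\pi\le(1+C\delta)K(\Sigma_0)$, by (6.7). For a sufficiently large $C$, the function $\sup_\mu\mathcal E-(1-C\delta)K$ thus has a non-negative average under $\pi$, and so a non-negative supremum. $\Box$

### 6.5 Proof of Corollaries 5.1–5.3

If $x$ has at most $2l+1$ non-zero coordinates, then $x^\top(P-Q)x\le(2l+1)\bar h|x|^2$, because the norm of the relevant principal submatrix is bounded by its trace. Applying this to the columns of $PHP$ gives, for every symmetric $l$-banded $H$,

$$
|PHP-QHQ|_F\le2\sqrt{(2l+1)\bar h}\;|PHP|_F. \tag{6.11}
$$

Next let $\mathcal O=\{1,\ldots,n-1\}$, and let $U$ consist of the polynomials up to a fixed degree. Equivalence of norms on such polynomials gives $\max_{i\le n}|\mu_i|\le Cn^{-1/2}|P\mu|$ for $\mu\in U$ and large $n$. Hence $\bar h\le C/n$, and the functional $P\mu\mapsto x^\top\mu$ has norm at most $Cn^{-1/2}|x|_1$, where $|x|_1=\sum_i|x_i|$. Subtracting its representing vector from $x$ gives

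$$
\operatorname{dist}(x,\mathcal W)\le Cn^{-1/2}|x|_1\qquad\text{whenever }x_n=1. \tag{6.12}
$$

*Proof of Corollary 5.1.* Write $H=\sum_b\theta_bE_b$, where $E_b$ is the indicator matrix of the class $b$. By (6.11), $|H|_I^2\ge N|\theta|^2/4$, which gives (I).

Each row of $E_b$ contains at most two ones, so $\sum_b|E_bx|^2\le2(2l+1)|x|^2$. Now (6.1) gives $\Lambda\le8(2l+1)/N$, and Theorem 4.1 applies. $\Box$

*Proof of Corollary 5.2.* Choose $c_0\le1/4$ so that $(2l+1)\bar h\le1/16$ for large $n$. Then $\Lambda\le Cl/n$ by Corollary 5.1, and $v(\Sigma)\le C$ by (6.12). Put $m=n-1$ and $\|h\|^2=(2\pi)^{-1}\int|h|^2$.

(a) By Theorem 4.1, it suffices to show that $K$ and $K_I$ are both $(1+o(1))\sigma^2l/n$.

Regard the vector $w$ in (4.3) as a free argument. Then $\sqrt K$ and $\sqrt{K_I}$ are seminorms in $w$, bounded by $C\sqrt{l/n}\,|w|$. If $\Sigma$ is perturbed by $t$ in the operator norm, these seminorms change by factors $1+O(t)$, by (6.1) and (6.2). The vector $w(\Sigma)$ changes by $O(t)$, by (2.1). These statements do not require $\Sigma\in V$.

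By uniform approximation of $f$, we may therefore assume that $\Sigma=T(f)$, where $f=\sigma^2/|a|^2$ and $a(\omega)=\sum_{j=0}^pa_je^{\mathrm ij\omega}$, $a_0=1$, defines a causal autoregression of fixed order.

Let $x_{n-j}=a_j$, with all other coordinates zero. Since $x$ is the optimal error vector for known mean,

$$
y^\top\Sigma y=x^\top\Sigma x+(y-x)^\top\Sigma(y-x)\qquad\text{whenever }y_n=1. \tag{6.13}
$$

Together with (6.12), this gives $|w(\Sigma)-x|=O(n^{-1/2})$. We may thus replace $w(\Sigma)$ by $x$.

Let $\Gamma(h)$ be the $m\times m$ circulant matrix with eigenvalues $h(2\pi j/m)$. For $H=T(h)\in V$ we have

$$
|PHP-\Gamma(h)|_F^2\le l\|h\|^2,\qquad \rho(\Gamma(h))\le\sqrt{2l+1}\,\|h\|.
$$

By (6.11), it follows that $|QHQ-\Gamma(h)|_F=o(\sqrt m)\|h\|$.

The inverse covariance matrix of $m$ observations of the autoregression differs from $\Gamma(1/f)$ only in corners of fixed size. Removing the trend is a further perturbation of bounded rank. Hence $R_\Sigma-\Gamma(1/f)$ and $Q\Sigma Q-\Gamma(f)$ have bounded rank and bounded norm. Uniformly in $h$, we obtain

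$$
|H|_I^2\sim m\|h\|^2,\qquad|H|_\Sigma^2\sim m\|h/f\|^2,\qquad\operatorname{Var}\langle H,\hat\Sigma_I\rangle_I\sim2m\|hf\|^2 .
$$

Here averages over the Fourier frequencies equal integrals for trigonometric polynomials of degree below $m$, and $f^2$ is approximated uniformly by trigonometric polynomials.

On the space of even trigonometric polynomials of degree at most $l$, let $A(\varphi)$ be the compression of multiplication by $\varphi$. Let $\Omega$ be the operator of the quadratic form $h\mapsto|R_\Sigma^{1/2}T(h)x|^2$, which has bounded norm. The preceding relations give

$$
K\sim\frac2m\operatorname{tr}\big(A(f^{-2})^{-1}\Omega\big),\qquad K_I\sim\frac2m\operatorname{tr}\big(A(f^2)\Omega\big).
$$

Consider those $h$ for which $\theta_0=\cdots=\theta_{2p}=0$ and $(R_\Sigma-\Gamma(1/f))PT(h)x=0$. They form a subspace of bounded codimension. For such $h$, the vector $PT(h)x$, read backwards, lists the Fourier coefficients of $h_+a$, where $h_+=\sum_{s>0}\theta_se^{\mathrm is\omega}$. Therefore

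$$
|R_\Sigma^{1/2}T(h)x|^2=\sigma^2\|h_+/f\|^2=\tfrac12\sigma^2\|h/f\|^2 .
$$

Thus $\Omega-\frac12\sigma^2A(f^{-2})$ has bounded rank and bounded norm. Also, $A(f^2)A(f^{-2})h=h$ whenever $h$ has degree at most $l-2p$. Both traces are therefore $\frac12\sigma^2l+O(1)$, which proves (a).

(b) The upper bound is contained in Theorem 4.1. For the lower bound, put $L=\lfloor l/2\rfloor$ and $\omega_j=\pi(j-\frac12)/L$ for $1\le j\le L$. Let $h_j$ have the coefficients

$$
\theta_s=L^{-1}\big(1-s/(2L)\big)_+\cos s\omega_j .
$$

These functions are sums of shifted Fejér kernels, with $h_j\ge0$ and $\sum_jh_j=1$. The discrete cosine transform satisfies

$$
\sum_{|s|<L}\Big(\sum_jy_j\cos s\omega_j\Big)^2=L|y|^2. \tag{6.14}
$$

Moreover, $\cos((2L-s)\omega_j)=-\cos s\omega_j$. For $H_y=T(\sum_jy_jh_j)$, these facts and (6.11) give

$$
\rho(H_y)\le\max_j|y_j|,\qquad c\,(n/l)|y|^2\le|H_y|_I^2\le C(n/l)|y|^2 .
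$$

Take $\Sigma_0=I$ and $V_0=\{H_y:y\in\mathbb R^L\}$. Let the $y_j$ be independent, with density $r^{-1}\cos^2(\pi y/2r)$ on $[-r,r]$. Proposition 6.2 applies with $\tau^2\le Cr^2n/l$ and $\iota^2\le Cl/(nr^2)$. For a small fixed $r$, the prior is supported in $\mathcal P_\kappa$ and $C\tau\sqrt\lambda\le1/2$. Hence the minimax excess risk is at least $cK_0$.

By (6.1),

$$
K_0\ge c\,\frac ln\sum_j|QT(h_j)w(I)|^2 .
$$

Let $e_n$ be the last unit vector. We have $|w(I)-e_n|=O(n^{-1/2})$ and $\sum_j|T(h_j)z|^2\le|z|^2$ for all $z$. Replacing $w(I)$ by $e_n$ thus changes the sum by $o(1)$. Finally,

$$
\sum_j|QT(h_j)e_n|^2\ge\frac{15}{16}\sum_j|PT(h_j)e_n|^2\ge\frac{15}{16}\cdot\frac{L-1}{8L}.
$$

Hence $K_0\ge cl/n$, which proves (b).

(c) Consider $\mu=0$ and $\Sigma_j=I+rT(h_j)$, with $r$ as above. The Kullback–Leibler divergence of $\mathcal N(0,\Sigma_j)$ from $\mathcal N(0,I)$ is $O(n/l)=o(\log L)$.

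For $j\ne j'$, evaluate the quadratic form of $T(h_j-h_{j'})$ at the normalized complex exponentials with frequencies $\omega_j$ and $\omega_{j'}$. By (6.14), the two values differ by

$$
\frac1L\sum_{|s|<2L}\Big(1-\frac{|s|}n\Big)\Big(1-\frac{|s|}{2L}\Big)(\cos s\omega_j-\cos s\omega_{j'})^2\ge\frac12 .
$$

Therefore $\rho(\Sigma_j-\Sigma_{j'})\ge r/4$, and Fano's inequality proves (c). $\Box$

*Proof of Corollary 5.3.* Number the window $1,\ldots,N$, with rescaled times $t_1,\ldots,t_N$, and put $b=N/n$. Let $\Sigma$ be the covariance matrix of the window.

*Leverage.* Write $H\in V$ as $H_{ij}=\alpha_{|i-j|}+\beta_{|i-j|}(i+j)/(2N)$ on the band, and put $\theta=(\alpha,\beta)$. Each column of $H$ has norm at most $2|\theta|$. Summing squares along each diagonal and using (6.11) gives $|H|_I^2\ge cN|\theta|^2$. The $2(l+1)$ coordinate matrices have operator norm at most $2$. Hence $\Lambda\le Cl/N$ by (6.1).

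*Approximation of the covariances.* Put $G_s(t)=G(t,\mathcal F_s)$, $\gamma_s(t)=\mathbb EG_0(t)G_s(t)$ and $\Pi_0=\mathbb E(\cdot|\mathcal F_0)-\mathbb E(\cdot|\mathcal F_{-1})$. The dependence condition gives $\|\Pi_0G_s(t)\|_2\le C\chi^s$. Expansion into orthogonal martingale differences then gives $|\operatorname{Cov}(X_{i,n},X_{j,n})|\le C\chi^{|i-j|}$.

The map $t\mapsto\Pi_0G_s(t)$ has a Lipschitz derivative. A difference quotient with step $\chi^{s/2}/2$ shows that this derivative has norm at most $C\chi^{s/2}$.

For $|t-t_N|\le b$ write

$$
G_s(t)-G_s(t_N)=d_s=(t-t_N)\dot G_s(t_N)+r_s,\qquad\|r_s\|_2\le Cb^2 .
$$

Then

$$
\gamma_s(t)-\gamma_s(t_N)-(t-t_N)\dot\gamma_s(t_N)=\mathbb Er_0G_s(t_N)+\mathbb Er_0G_{-s}(t_N)+\mathbb Ed_0d_s .
$$

The stationary sequence $(G_s(t_N))_s$ has a bounded spectral density. By Bessel's inequality, the first two terms on the right have $\ell^2$ norm $O(b^2)$ as sequences in $s$. Since $\|\Pi_0d_s\|_2\le Cb\chi^{s/2}$, the third term is $O(b^2\chi^{s/2})$.

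Let $H_0\in V$ have the entries $\gamma_s(t_N)+(\frac{t_i+t_j}2-t_N)\dot\gamma_s(t_N)$ at lag $s=|i-j|\le l$. Within the band, replacing $t_i$ by $t_j$ changes the entries of $\Sigma$ and $H_0$ by $O(l/n)$. Every column of $\Sigma-H_0$ therefore has norm

$$
O\big(b^2+l^{3/2}/n+\chi^l\big)=O(b^2).
$$

The matrix $\Sigma^*-H_0$ is the projection of $\Sigma-H_0$ onto $V$. Hence $|\Sigma^*-H_0|_I\le C\sqrt Nb^2$, and its coefficient vector has norm $O(b^2)$. Consequently,

$$
|(\Sigma^*-\Sigma)z|\le Cb^2|z|_1\ \text{ for all }z,\qquad\rho(\Sigma^*-\Sigma)\le C\sqrt l\,b^2\to0 .
$$

The second bound uses absolute row sums. In particular, $\Sigma^*\in\mathcal P_\kappa$ for large $n$.

*Comparison with the oracle.* Let $\tilde\Sigma$ be the covariance matrix of all $m+1$ variables. Conjugation by $\operatorname{diag}(e^{\pm ai})$ changes it by at most $C\sum_s\chi^s(e^{as}-1)$ in the operator norm. For a small fixed $a>0$, the conjugated matrices thus have uniformly bounded inverses. Hence the entries of $\tilde\Sigma^{-1}$ decay exponentially [cf. Jaffard (1990)].

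The oracle error vector $x$ is the normalized last column of $\tilde\Sigma^{-1}$, so it decays exponentially too. Truncate it to the window, and apply (6.12) on the window and (6.13) to $\tilde\Sigma$. For $w=w(\Sigma)$, extended by zeros, this gives

$$
0\le v(\Sigma)-x^\top\tilde\Sigma x\le C/N,\qquad|w-x|^2\le C/N,\qquad|w|_1\le C .
$$

*Conclusion.* On the window, the trend differs from a quadratic polynomial by $O(b^3)$. Thus $|Q\mu|\le C\sqrt Nb^3\to0$ and $|w^\top\mu|\le Cb^3$. Theorem 4.3 gives $\mathcal E\le C(l/N+b^4)$.

Since $X^{\rm Pred}_{m+1,n}$ is the conditional mean of $X_{m+1,n}$ given the past,

$$
\mathbb E\big(\hat X_I-X^{\rm Pred}_{m+1,n}\big)^2=\mathcal E+v(\Sigma)-x^\top\tilde\Sigma x\le C\big(l/N+b^4\big).
$$

The choice of $N$ and $l$ gives the stated rate. $\Box$
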